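# The VC-dimension of a concept class with exceptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how large the VC-dimension of a concept class can become when each concept is allowed up to $u$ exceptions. For classes of VC-dimension $d$, we show that the largest possible value is
$$2d+(1+o(1))\sqrt{2du\ln(d/u)}$$
as $u$ and $d/u$ tend to infinity, at arbitrary relative rates. The second term is smaller by a factor of $\sqrt2$ than the one given by the classical counting argument. Equivalently, the smallest VC-dimension of a binary covering code of length $n$ and radius $u$ is $n/2-(1/2+o(1))\sqrt{nu\ln(n/u)}$. We also show that the dimension never exceeds $4.174(d+u)$, improving the estimate $4.404(d+u)$ used in the analysis of drifting concepts. Finally, we determine the order of the second term for pairwise unions, intersections and symmetric differences of two classes of very different dimensions.

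## 1 Introduction

This paper concerns the cost of allowing exceptions to a concept. When a target drifts, no single member of the target class $F$ need agree with the recent examples. Bartlett and Helmbold [2], following Helmbold and Long [10], therefore enlarge $F$ to the class $F^{\oplus u}$ of concepts that differ from a member of $F$ on at most $u$ points. They then run the one-inclusion graph algorithm [9] on the enlarged class. The target class enters their mistake bound through the VC-dimension of $F^{\oplus u}$, which they bound by $4.404(d+u)$, where $d$ is the VC-dimension of $F$.

We ask for the true worst case. Let $D(d,u)$ be the largest VC-dimension of $F^{\oplus u}$ over classes $F$ of VC-dimension at most $d$. It is easy to see that $D(d,u)\ge d+2u$: take $d-1$ points with free labels and $2u+1$ points that share one label. In the other direction, multiplying two bounds from Sauer's lemma gives $2d+(2+o(1))\sqrt{du\ln(d/u)}$ when $u=o(d)$.

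Our main result is that neither estimate is right. As $u$ and $d/u$ tend to infinity,
$$D(d,u)=2d+(\sqrt2+o(1))\sqrt{du\ln(d/u)}.$$
The convergence is uniform, so a sufficiently large constant number of exceptions already gives dimension $2d+\Theta(\sqrt{d\ln d})$. The upper bound comes from erasing a few random points before counting. Most of the work is in the matching construction, which needs exceptions of only one kind, changing labels from 0 to 1.

We also examine other ranges of the parameters, and other ways of enlarging a class. We show that $D(d,u)\le4.174(d+u)$ always. When $u$ exceeds a constant and $d$ exceeds a constant times $\ln u$, we obtain
$$D(d,u)=2\max\{d,u\}+\Theta\left(\sqrt{du\ln(2+d/u)}\right).$$
For the pairwise unions of two arbitrary classes of dimensions $d$ and $u$, our construction shows that the counting bound has the right leading term, and the right second term up to a factor of $\sqrt2$, when $1\ll u\ll d$.

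The estimates $4.82(d+u)$ and $4.404(d+u)$ quoted in [2] come from work of Auer and Long [1] and Cesa-Bianchi *et al.* [4] on on-line learning. The optimal order of the tracking error was found by Long [12], and our results affect only the constants in the tracking bounds. The counting argument for combinations of classes goes back to Dudley [6]; see also van der Vaart and Wellner [16]. Reyzin [14] and Eisenstat and Angluin [7] give lower bounds for unions of several concepts from one class. Hu, Weinberger and Shayevitz [11] study the VC-dimension of codes with a given minimum distance, the packing counterpart of our problem. They also apply Sauer's lemma to a projection, and they note the difficulty of controlling the VC-dimension when codewords are expanded within Hamming balls.

Our construction borrows several ideas. Lemma 3 is a low-rate code for *localized errors* in the sense of Bassalygo, Gelfand and Pinsker [3], where the sender, but not the receiver, knows which positions may be corrupted. The signatures in Theorem 7 are greedily chosen designs of the kind used by Nisan and Wigderson [13]. The classes we produce are asymmetric covering codes, whose size was studied by Cooper, Ellis and Kahng [5].

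Section 2 fixes notation. Section 3 describes the construction and bounds its VC-dimension. Section 4 gives the upper bounds on $D(d,u)$, and Section 5 derives lower bounds that match them. Section 6 treats unions and intersections. Two probabilistic lemmas are proved in the Appendix.

## 2 Definitions and Notation

We view concepts as subsets of a domain $X$, and write $\oplus$ for symmetric difference. A class $F$ *shatters* $T\subseteq X$ if every $y\subseteq T$ equals $f\cap T$ for some $f\in F$. The largest size of a shattered set is $\mathrm{VCdim}(F)$. Define
$$F^{\oplus u}=\{f\oplus S: f\in F,\ |S|\le u\},\qquad D(d,u)=\sup\{\mathrm{VCdim}(F^{\oplus u}):\mathrm{VCdim}(F)\le d\},$$
for positive integers $d$ and $u$. Sauer's lemma [15] states that a class of VC-dimension at most $d$ has at most $\sum_{i\le d}\binom ni$ restrictions to any $n$ points.

By restricting to a shattered set, we may assume that $|X|=n$ and $F^{\oplus u}=2^X$. Such an $F$ is a *covering code* of length $n$ and radius at most $u$.

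We write $[t]=\{1,\ldots,t\}$. For a set $x$, the vector $1_x$ is its indicator, and $\bar x$ is the vector equal to $+1$ on $x$ and $-1$ elsewhere. Vectors are multiplied coordinatewise, and are restricted to a subset of $X$ when the context requires it. The *surplus* of $T$ in $S$ is
$$\sigma_T(S)=2|T\cap S|-|S|.$$
It is additive over disjoint sets $S$.

A *deletion rule* is a map $E:2^X\to2^X$ with $|E(x)|\le u$ for all $x$. It defines the class
$$F_E=\{x\setminus E(x):x\subseteq X\},$$
and clearly $F_E^{\oplus u}=2^X$.

Given $T$ and $y\subseteq T$, say that $x$ *extends* $y$ if $y\subseteq x$ and $|(x\cap T)\setminus y|\le u$. If $x$ extends $y$, then $x\cap S$ extends $y\cap S$ for every $S$. The rule $E$ *defeats* $T$ if there is a $y\subseteq T$ such that $E(x)$ meets $y$ for every $x$ that extends $y$.

**Lemma 1:** *If a deletion rule $E$ defeats $T$, then $F_E$ does not shatter $T$.*

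**Proof** If $(x\setminus E(x))\cap T=y$, then $x$ extends $y$ and $E(x)$ is disjoint from $y$. So the set $y$ in the definition is not the restriction of any member of $F_E$. □

## 3 The Deletion Strategy

It helps to think of a game. A writer, who knows $T$, chooses $y\subseteq T$. An opponent extends $y$ to $x$. The rule sees only $x$, and must delete one of the writer's points. We want the writer and the rule to win even when $T$ contains somewhat less than half of the domain.

We use three tools. First, if $T$ has a clear majority in a set known to the rule, the writer can communicate a point to delete. Second, the rule can compute from $x$ one of $e^\lambda$ *addresses*. Even with a deficit of almost $\sqrt{2\lambda n}$, the writer can either communicate a point or keep the address off any short forbidden list. Third, we attach to each address a random way of deleting points, which fails for a given $T$ with probability roughly $(u/n)^{u/2}$. With $\lambda\approx(u/2)\ln(n/u)$, the addresses that fail for $T$ form a short list, and the writer can tolerate a deficit of almost $\sqrt{nu\ln(n/u)}$.

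Throughout this section we fix an integer $r\ge12$, and put
$$\eta=1/r,\qquad k=r^2,\qquad m=r^3,\qquad b=n/u,\qquad \Lambda=\sqrt{nu\ln b},$$
$$\lambda=\tfrac12(1-6\eta)\,u\ln b,\qquad H=\lceil e^\lambda\rceil,\qquad \tau=\sqrt{(6m+14)\,n\ln n},\qquad \theta=\tau+4u+5.$$
Asymptotic notation refers to $\min\{u,b\}\to\infty$ with $r$ fixed. Lemmas 2, 3 and 5 are asserted when $\min\{u,b\}$ exceeds a constant depending only on $r$. Since $\ln n=\ln u+\ln b$, we have
$$\ln n=o(\lambda),\qquad \lambda=o(n),\qquad \theta=o(\Lambda),\qquad \sqrt{2\lambda n}=\sqrt{1-6\eta}\,\Lambda. \tag{3.1}$$

### 3.1 Pointers and addresses

Let $S\subseteq X$ be nonempty. A *message* is an element of $J=S\times[(2m+1)n]$. Its first coordinate $\pi(j)\in S$ is the point that it names. Each message $j$ will have a codeword $z_j\in\{\pm1\}^S$. For a set $\Gamma$ of $m$ messages, let
$$R(\Gamma)=\Big\{i\in S:\Big|\sum_{j\in\Gamma}z_j(i)\Big|\le\eta m\Big\}$$
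be the set of points on which their codewords are nearly evenly split.

**Lemma 2:** *Suppose that for each $T\subseteq X$ we are given a set $V_T$ of at most $n$ vectors in $\{\pm1\}^S$. Then there are codewords with the following properties.*

1. *$|R(\Gamma)|\ge(1-\eta)|S|-\tau$ for every set $\Gamma$ of $m$ messages.*
2. *For every $T\subseteq X$ and $i\in S$ there is a message $j$ with $\pi(j)=i$ for which the vector $c=z_j\bar T$ satisfies*
$$|\langle c,z_{j'}\rangle|\le\tau\quad\text{and}\quad|\langle c,w1_{R(\Gamma)}\rangle|\le\tau$$
*for all $j'\ne j$, all $w\in V_T$, and all sets $\Gamma$ of $m$ messages with $j\notin\Gamma$.*

The proof is in the Appendix.

The next calculation will be used twice. Suppose that $T$ meets $S$. Choose a point of $T\cap S$, let $j$ be the message that Lemma 2 provides for it, and put
$$y=\{\pi(j)\}\cup\{i\in T\cap S:z_j(i)=1\}. \tag{3.2}$$
Let $x\subseteq S$ extend $y$, and let $\Phi=\{i\in S\setminus T:\bar x(i)=z_j(i)\}$. The vector $c$ equals $z_j$ on $T$ and $-z_j$ off $T$. Also, $\bar x$ differs from $z_j$ on at most $u+1$ points of $T$. Therefore
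$$\bar x=c+2z_j1_\Phi+e,\qquad\text{where }\|e\|_1\le2(u+1). \tag{3.3}$$
Since $\langle c,z_j\rangle=\sigma_T(S)$, it follows that for every $j'\ne j$,
$$\langle\bar x,z_j\rangle-\langle\bar x,z_{j'}\rangle>\sigma_T(S)-\theta+2\sum_{i\in\Phi}\big(1-z_j(i)z_{j'}(i)\big). \tag{3.4}$$
Each term of the last sum is nonnegative.

**Lemma 3:** *For every nonempty $S\subseteq X$ there is a map $\mathrm{ptr}_S:2^S\to S$ with the following property. If $\sigma_T(S)\ge\theta$, then there is a $y\subseteq T\cap S$ such that $\mathrm{ptr}_S(x)\in y$ for every $x\subseteq S$ that extends $y$.*

**Proof** Apply Lemma 2 with every $V_T$ empty. Let $\mathrm{ptr}_S(x)$ be the point named by a message whose codeword has the largest inner product with $\bar x$. For the set $y$ in (3.2), Inequality (3.4) shows that this message is $j$. □

The addresses come from a random code. The following standard estimate is proved in the Appendix. Its parameters $\eta$ and $\lambda$ need not have the values fixed above.

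**Lemma 4:** *For every $0<\eta<1$ there is a constant $C$ such that the following holds. If $n\ge2$, $C\ln n\le\lambda\le n/C$ and $|S|\le n$, then there are $\lceil e^\lambda\rceil$ vectors $w_a\in\{\pm1\}^S$ such that every $\xi\in\{-1,0,1\}^S$ with $\rho\ge n/2$ nonzero entries satisfies*
$$\max_a\,\langle\xi,w_a\rangle\ge(1-\eta)\sqrt{2\lambda\rho}.$$

**Lemma 5:** *Let $A\subseteq X$ with $|A|\ge(1-\eta)n$. Suppose that for each $T\subseteq X$ we are given a set $\mathrm{Bad}(T)\subseteq[H]$ of size at most $n$. Then there are maps $P:2^A\to2^A$ and $\mathrm{adr}:2^A\to[H]$, with $|P(x)|\le m$ for all $x$, that have the following property. If*
$$\sigma_T(A)\ge-(1-4\eta)\sqrt{2\lambda n},$$
*then there is a nonempty $y\subseteq T\cap A$ such that, for every $x\subseteq A$ that extends $y$, either $P(x)$ meets $y$ or $\mathrm{adr}(x)\notin\mathrm{Bad}(T)$.*

**Proof** Take vectors $w_1,\ldots,w_H$ from Lemma 4 with $S=A$. Then take codewords from Lemma 2 with $V_T=\{w_a:a\in\mathrm{Bad}(T)\}$. Given $x$, let $\Gamma$ consist of the $m$ messages whose codewords have the largest inner products with $\bar x$, and let $R=R(\Gamma)$. Define $P(x)=\pi(\Gamma)$, and let $\mathrm{adr}(x)$ maximize $\langle\bar x,w_a1_R\rangle$. Ties are broken in a fixed way.

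The hypothesis on $T$ implies that $T$ meets $A$. Choose $j$ and $y$ as in (3.2), and let $x$ extend $y$. If $j\in\Gamma$, then $P(x)$ meets $y$.

Otherwise, the left side of (3.4) is at most zero for every $j'\in\Gamma$. We average over these $j'$. The average of $1-z_j(i)z_{j'}(i)$ is at least $1-\eta$ for $i\in R$, so
$$2(1-\eta)\,|\Phi\cap R|\le\theta-\sigma_T(A).$$
By (3.3), Lemma 2 and (3.1), every $a\in\mathrm{Bad}(T)$ now satisfies
$$\langle\bar x,w_a1_R\rangle\le\tau+\frac{\theta-\sigma_T(A)}{1-\eta}+2(u+1)\le(1-3\eta+o(1))\sqrt{2\lambda n}.$$
On the other hand, $|R|\ge(1-\eta)^2n-\tau\ge n/2$. Applying Lemma 4 to $\xi=\bar x1_R$ gives
$$\max_a\,\langle\bar x,w_a1_R\rangle\ge(1-2\eta-o(1))\sqrt{2\lambda n}.$$
So the maximum is not attained in $\mathrm{Bad}(T)$. □

### 3.2 Light sets

Suppose that the writer's points fill nearly half of a block, and $x$ contains only slightly more than half of it. Then almost every point of $x$ in the block belongs to the writer, so a random deletion is likely to succeed. The next lemma shows that this remains true when the opponent sees the random choices before selecting $x$.

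**Lemma 6:** *Let $S$ have $h\ge3$ points, let $g$ be a positive integer, and let $2g\le\Delta\le h/2$. Call $x\subseteq S$ light if $|x|\le h/2+\Delta$. There is a random map $Q$ from light sets to subsets of $S$ of size at most $g$ such that, for every fixed $Y\subseteq S$ with $|Y|\ge h/2-\Delta$,*
$$\Pr\big(Y\subseteq x\setminus Q(x)\text{ for some light }x\big)\le4h\,(110\Delta/h)^g.$$

**Proof** Put
$$p=g/\Delta,\qquad h'=\lfloor h/2+\Delta\rfloor,\qquad \beta=\binom{h'}{g}p^g(1-p)^{h'},\qquad M=\lceil h/\beta\rceil.$$
Draw independent sets $W_1,\ldots,W_M$, each containing each point of $S$ independently with probability $p$. A light set $x$ lies in a set of size $h'$, so $\Pr(|W_i\cap x|\le g)\ge\beta$. Hence, except with probability at most $2^he^{-M\beta}\le(2/e)^h\le1/2$, every light $x$ has $|W_i\cap x|\le g$ for some $i$. Condition on this event, and let $Q(x)=W_i\cap x$ for the first such $i$.

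If $Y\subseteq x\setminus Q(x)$ for some light $x$, then some $W_i$ is disjoint from $Y$. Since $|Y|\ge h'-2\Delta$, this has conditional probability at most
$$2M(1-p)^{h'-2\Delta}\le\frac{4h\,(1-p)^{-2\Delta}}{\binom{h'}gp^g}\le4h\left(\frac{e^4\Delta}{h'}\right)^g.$$
Here we used $1-p\ge e^{-2p}$ for $p\le1/2$, and $\binom{h'}g\ge(h'/g)^g$. The lemma follows because $h'\ge h/2$ and $2e^4<110$. □

### 3.3 The deletion rule, and a bound on its dimension

The opponent can escape Lemma 6 by adding enough points that the block is no longer light. But the writer can force a block to be light by putting nothing in it. So the pattern of light blocks carries an instruction to the rule. We arrange that the opponent can substitute a false instruction only by leaving light many blocks to which Lemma 6 applies.

**Theorem 7:** *For every $\epsilon>0$ there is a constant $C$ such that, if $C\le u\le n/C$, there is a deletion rule $E$ on $n$ points with*
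$$\mathrm{VCdim}(F_E)\le\frac n2-\frac{1-\epsilon}2\sqrt{nu\ln(n/u)}.$$

**Proof** Choose $r\ge12$ with $11\eta\le\epsilon$, and let $s=(1-5\eta)\sqrt{2\lambda n}$. Then $(1-\epsilon)\Lambda\le s\le\Lambda$. By Lemma 1, it suffices to defeat every $T$ with $\sigma_T(X)\ge-s$. We assume throughout that $\min\{u,b\}$ is sufficiently large.

*Blocks.* Put
$$L=\lceil b^\eta\rceil,\qquad h=\lfloor\eta n/L\rfloor,\qquad \Delta=L\Lambda,\qquad g=\lfloor u/(k+2)\rfloor,\qquad \ell_0=3k^4.$$
Take disjoint blocks $B_1,\ldots,B_L$ of $h$ points each. Let $B$ be their union, let $B_{>\ell}=B_{\ell+1}\cup\cdots\cup B_L$, and let $A=X\setminus B$. Then $|A|\ge(1-\eta)n$, and
$$\Delta/h=b^{-1/2+2\eta+o(1)}. \tag{3.5}$$
In particular, Lemma 6 applies to each block. Say that $T$ *occupies* $B_\ell$ if $\sigma_T(B_\ell)\ge-\Delta$, that is, if $|T\cap B_\ell|\ge(h-\Delta)/2$.

*Addresses.* For each $a\in[H]$ and $\ell\in[L]$, draw independently a map $Q_{a,\ell}$ on $B_\ell$ from Lemma 6. Say that $Q_{a,\ell}$ *fails for* $T$ if $T$ occupies $B_\ell$ and some light $x\subseteq B_\ell$ has $T\cap B_\ell\subseteq x\setminus Q_{a,\ell}(x)$. Let $\mathrm{Bad}(T)$ be the set of addresses $a$ for which at least $k-r$ of the maps $Q_{a,\ell}$ fail for $T$.

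By Lemma 6, (3.5) and (3.1), for fixed $a$ and $T$ we have
$$\Pr(a\in\mathrm{Bad}(T))\le L^k\Big(4h(110\Delta/h)^g\Big)^{k-r}=\exp\left(-\left(\frac{1-4\eta}2\cdot\frac{k-r}{k+2}-o(1)\right)u\ln b\right).$$
This is at most $1/H$, because $(k-r)/(k+2)\ge1-2\eta$ and $(1-4\eta)(1-2\eta)>1-6\eta$. These events are independent for different $a$, so
$$\Pr\big(|\mathrm{Bad}(T)|\ge n\big)\le\binom HnH^{-n}\le\frac1{n!}<2^{-n}.$$
We may therefore fix the maps so that $|\mathrm{Bad}(T)|<n$ for every $T\subseteq X$. Let $P$ and $\mathrm{adr}$ be the maps that Lemma 5 then provides.

*Instructions.* Each instruction is a subset of $X$ with an assigned level. For $\ell_0<\ell<L$ there are two instructions of level $\ell$, namely $B_\ell$ and $B_{>\ell}$. The instructions of level $L$ are the parts of a fixed partition of $A$ into at most $\lceil n/g\rceil=O(b)$ sets of size at most $g$. List the instructions in order of level.

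We give each instruction $I$ of level $\ell$ a *signature* $Z_I\subseteq[\ell-1]$ of size $k$, so that
$$|Z_I\cap Z_{I'}|\le r\qquad\text{whenever }I\ne I'. \tag{3.6}$$
This can be done greedily, in the order of the list. A random $k$-subset of $[t]$ meets a given $k$-set in more than $r$ points with probability at most $(k^2/t)^{r+1}$. At a level $t+1<L$ there are at most $2t$ earlier instructions, and $2t(k^2/t)^{r+1}<1$ because $t\ge3k^4$. At level $L$ there are $O(b)$ earlier instructions, and the probability is $O(b^{-1-\eta})$. So a suitable signature exists at every step.

Say that $x$ *displays* $I$ if $x\cap B_\ell$ is light for every $\ell\in Z_I$.

*The rule.* The set $E(x)$ consists of the following points.

1. The points $\mathrm{ptr}_S(x\cap S)$, where $S$ is $A$, $B$, or one of the sets $B_\ell$ and $B_{>\ell}$ with $1\le\ell\le\ell_0$.
2. The points of $P(x\cap A)$.

If $x$ displays some instruction, let $I$ be the first one in the list that it displays, and let $a=\mathrm{adr}(x\cap A)$. Then $E(x)$ also contains the following.

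3. The point $\mathrm{ptr}_I(x\cap I)$ if the level of $I$ is less than $L$, and all of $I$ otherwise.
4. The points of $Q_{a,\ell}(x\cap B_\ell)$, for each $\ell\in Z_I$.

The total is at most $2+2\ell_0+m+g+kg\le(k+2)g\le u$. So $E$ is a deletion rule.

Now fix $T$ with $\sigma_T(X)\ge-s$.

**Case 1:** One of the sets $S$ in item 1 has $\sigma_T(S)\ge\theta$.

By Lemma 3, item 1 defeats $T$.

**Case 2:** None of these sets has surplus at least $\theta$.

Both $\sigma_T(A)$ and $\sigma_T(B)$ are then at least $-s-\theta$. By (3.1), Lemma 5 applies to $T$ and gives a nonempty set $y_A\subseteq T\cap A$.

Let $\ell^*$ be the least $\ell<L$ for which $B_\ell$ or $B_{>\ell}$ has surplus at least $\theta$, and let $\ell^*=L$ if there is none. We have $\ell^*>\ell_0$. For every $\ell<\ell^*$,
$$\sigma_T(B_\ell)=\sigma_T(B)-\sum_{i<\ell}\sigma_T(B_i)-\sigma_T(B_{>\ell})\ge-s-(\ell+1)\theta\ge-\Delta.$$
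Thus $T$ occupies every block before $\ell^*$.

The writer chooses an instruction $I^*$ of level $\ell^*$, as follows.

- If $\ell^*<L$, choose $I^*$ with $\sigma_T(I^*)\ge\theta$, and let $y^*\subseteq T\cap I^*$ be given by Lemma 3.
- If $\ell^*=L$, choose $I^*$ to meet $y_A$, and let $y^*=\emptyset$.

Define
$$y=y_A\ \cup\ y^*\ \cup\bigcup_{\ell<\ell^*,\ \ell\notin Z_{I^*}}(T\cap B_\ell).$$
The three parts lie in disjoint regions: in $A$, in the blocks from $\ell^*$ on, and in the blocks before $\ell^*$. Let $x$ extend $y$. We show that $E(x)$ meets $y$.

For $\ell\in Z_{I^*}$, the set $y$ is disjoint from $B_\ell$ and $T$ occupies $B_\ell$. Hence
$$|x\cap B_\ell|\le(h+\Delta)/2+u\le h/2+\Delta.$$
So $x$ displays $I^*$, and the first displayed instruction $I$ has level at most $\ell^*$. If $I=I^*$, then item 3 meets $y$.

Suppose that $I\ne I^*$. By (3.6), there are at least $k-r$ indices $\ell$ in $Z_I\setminus Z_{I^*}$, and all of them are less than $\ell^*$. For each of these indices, $T$ occupies $B_\ell$, the set $x\cap B_\ell$ is light, and $T\cap B_\ell\subseteq y\subseteq x$.

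If item 2 meets $y$, we are done. Otherwise $a\notin\mathrm{Bad}(T)$ by Lemma 5, so for one of these indices the map $Q_{a,\ell}$ does not fail for $T$. Then $Q_{a,\ell}(x\cap B_\ell)$ meets $T\cap B_\ell$, and item 4 meets $y$. □

## 4 Upper Bounds

In the usual counting argument each exception costs a factor of about $n/u$, for its location. Suppose that we first erase a random fraction $\kappa$ of the domain. Each exception is erased with probability $\kappa$, so it costs a factor of only $1/\kappa$, while the domain shrinks by about $\kappa n$ points.

**Theorem 8:** *If $\mathrm{VCdim}(F)\le d$ and $F^{\oplus u}$ shatters $n$ points, then for all $z,\kappa\in(0,1]$,*
$$z^d\kappa^u\le\left(1-\frac{(1-z)(1-\kappa)}2\right)^n.$$

**Proof** Restrict $F$ to the shattered set. Let $x$ be a uniformly random subset of it. Independently, let $K$ contain each point independently with probability $\kappa$. Consider the event that some member of $F$ agrees with $x$ outside $K$.

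For each $x$ there is an $f\in F$ with $|x\oplus f|\le u$, and $K$ contains $x\oplus f$ with probability at least $\kappa^u$. So the event has probability at least $\kappa^u$.

Now condition on $K$, and let $t=n-|K|$. By Sauer's lemma, the event has conditional probability at most
$$2^{-t}\sum_{i\le d}\binom ti\le z^{-d}\left(\frac{1+z}2\right)^t.$$
The expectation of the right side is $z^{-d}\big(\kappa+(1-\kappa)(1+z)/2\big)^n$. Comparing the two estimates proves the theorem. □

**Corollary 9:** *Under the conditions of Theorem 8, $n\le4.174(d+u)$. If $n>u$, then also*
$$n\le2d+\sqrt{nu}+\sqrt{nu\ln(n/u)}. \tag{4.1}$$

**Proof** Taking $z=\kappa=1/5$ gives $n\le(d+u)\ln5/\ln(25/17)$, which implies the first bound.

For the second, let $z=e^{-t}$ with $t>0$. Then
$$1-\frac{(1-z)(1-\kappa)}2=e^{-t/2}\cosh(t/2)\big(1+\kappa\tanh(t/2)\big)\le\exp\left(-\frac t2+\frac{t^2}8+\frac{\kappa t}2\right).$$
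Taking logarithms in Theorem 8 gives
$$n\le2d+\kappa n+\frac{nt}4+\frac{2u\ln(1/\kappa)}t.$$
For the best $t$, the last two terms sum to $\sqrt{2nu\ln(1/\kappa)}$. Now set $\kappa=\sqrt{u/n}$. □

The first bound can replace $4.404(d+u)$ in Theorem 4 and Corollary 5 of [2].

## 5 Lower Bounds

Here we combine the construction with the upper bounds. We first consider $u$ much smaller than $d$, where the constants match, and then allow $u$ to be larger.

### 5.1 Few exceptions

The following theorem is our main result.

**Theorem 10:** *For every $0<\epsilon<1$ there is a constant $C$ such that, whenever $C\le u\le d/C$,*
$$(1-\epsilon)\sqrt{2du\ln(d/u)}\ \le\ D(d,u)-2d\ \le\ (1+\epsilon)\sqrt{2du\ln(d/u)}.$$

**Proof** For the lower bound, let
$$n=2d+\left\lfloor(1-\epsilon/2)\sqrt{2du\ln(d/u)}\right\rfloor.$$
Since $n\ge2d$, we have $\sqrt{nu\ln(n/u)}\ge\sqrt{2du\ln(d/u)}$. Theorem 7, applied with $\epsilon/2$, gives a rule $E$ with $\mathrm{VCdim}(F_E)\le d$. The class $F_E^{\oplus u}$ shatters all $n$ points. This proves the lower bound when $C$ is large.

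For the upper bound, let $n=D(d,u)$. Corollary 9 gives $n\le9d$. Substituting this in the right side of (4.1) gives $n\le(2+o(1))d$ as $d/u\to\infty$. Substituting once more gives the result. □

In the language of codes, Theorem 7 and Inequality (4.1) say that the least VC-dimension of a covering code of length $n$ and radius at most $u$ is
$$\frac n2-\left(\frac12+o(1)\right)\sqrt{nu\ln(n/u)}$$
as $u$ and $n/u$ tend to infinity.

Some lower limit on $u$ is needed in Theorem 10. Any $2d+2$ points split into two sets of size $d+1$, and $F$ misses a labeling of each. Combining the two labelings gives a concept at distance at least two from $F$. Hence $D(d,1)\le2d+1$.

### 5.2 Many exceptions

When $u>d$ the logarithmic factor disappears, and standard tools suffice. We use the following consequence of Dudley's entropy bound [6] and Haussler's packing bound [8]. There is an absolute constant $C'$ such that, if $F$ has VC-dimension at most $d$ on $n$ points and $x$ is a uniformly random subset of them, then the expectation of $\max_{f\in F}\langle\bar x,\bar f\rangle$ is at most $C'\sqrt{dn}$.

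**Theorem 11:** *There is an absolute constant $C$ such that, for all $u\ge C$ and $d\ge C\ln u$,*
$$D(d,u)=2\max\{d,u\}+\Theta\left(\sqrt{du\ln(2+d/u)}\right),$$
*with absolute implied constants.*

**Proof**

**Case 1:** $u\le d$.

The upper bound follows from (4.1) and $D(d,u)\le9d$. For the lower bound, let the integer $C_0\ge2$ be a constant for Theorem 10 with $\epsilon=1/2$, and take $C\ge C_0^2$. If $u\le d/C_0$, that theorem applies directly. Otherwise it applies to $u'=\lfloor d/C_0\rfloor$, and gives $D(d,u)\ge D(d,u')\ge2d+\Omega(d)$.

**Case 2:** $u>d$.

Suppose that $F^{\oplus u}$ shatters $n$ points, so that $n\le9u$. On these points, every $x$ satisfies $\max_f\langle\bar x,\bar f\rangle\ge n-2u$. Taking expectations gives $n\le2u+3C'\sqrt{du}$.

For the lower bound, let $C_1\ge4$ be a constant for Lemma 4 with $\eta=1/2$. Put $\lambda=d/C_1$, $t=\lfloor\sqrt{\lambda u}\rfloor$ and $n=2u+t\le3u$. The conditions of Lemma 4 hold when $C$ is large. It gives at most $2^d$ sign vectors on $n$ points such that every $\bar x$ has inner product at least $\frac12\sqrt{2\lambda n}\ge t$ with one of them. The corresponding class has VC-dimension at most $d$, and every $x$ is within distance $(n-t)/2=u$ of it. Thus $D(d,u)\ge2u+t=2u+\Omega(\sqrt{du})$. □

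## 6 Unions and Intersections

The sets of at most $u$ points form a class of VC-dimension at most $u$, and we may replace it by any other such class. Let $\circ$ be one of $\cup$, $\cap$ and $\oplus$. Let $U_\circ(d,u)$ be the largest VC-dimension of $\{f\circ g:f\in F,\ g\in G\}$ when $\mathrm{VCdim}(F)\le d$ and $\mathrm{VCdim}(G)\le u$.

**Corollary 12:** *For each of the three operations, as $u$ and $d/u$ tend to infinity,*
$$\sqrt2-o(1)\ \le\ \frac{U_\circ(d,u)-2d}{\sqrt{du\ln(d/u)}}\ \le\ 2+o(1).$$

**Proof** Take the class $F_E$ from the proof of Theorem 10, and let $G$ consist of the sets of at most $u$ points. Every $x$ is the disjoint union of $x\setminus E(x)\in F_E$ and $x\cap E(x)\in G$. This proves the lower bound for $\cup$ and $\oplus$. Complementing the members of both classes proves it for $\cap$.

The upper bound is the classical counting argument. If $n\ge2d$ points are shattered, then Sauer's lemma and Hoeffding's inequality give
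$$2^n\le2^ne^{-(n-2d)^2/(2n)}(en/u)^u.$$
So $n-2d\le\sqrt{2nu\ln(en/u)}$. Dividing by $n$ shows that $n=(2+o(1))d$, and substituting this back gives the bound. □

## 7 Conclusions

We have determined the first two terms of the largest VC-dimension that $u$ exceptions can produce from a class of dimension $d$, when $1\ll u\ll d$. The answer is $2d+(1+o(1))\sqrt{2du\ln(d/u)}$. The same quantity governs both bounds. About $\sqrt{nu}$ of the $n$ shattered points can be ignored without changing the second term, and as a result each exception is worth a factor of about $\sqrt{n/u}$ rather than $n/u$.

We have not determined the leading constant when $u$ is proportional to $d$. Our bounds place the supremum of $D(d,u)/(d+u)$ strictly above 2 and at most 4.174. The constant $C$ in Theorem 10 is large, and the theorem says nothing about small fixed $u$. Finally, for two arbitrary classes the constant in the second term lies between $\sqrt2$ and 2. We do not know whether any class of dimension $u$ can give a larger constant than $u$ exceptions do.

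## Appendix

### Proof of Lemma 2

**Proof** Choose all entries of all codewords independently and uniformly. For large $n$ we have $|J|\le n^3$.

By Chebyshev's inequality, a point of $S$ lies outside a given $R(\Gamma)$ with probability at most $1/(\eta^2m)=\eta$. These events are independent for different points. By Hoeffding's inequality, the first property fails with probability at most $n^{3m}e^{-2\tau^2/n}=o(1)$.

For the second property, fix $T$ and $i$. A *test* for a message $j$ is either a message $j'\ne j$, or a pair $(w,\Gamma)$ with $w\in V_T$ and $j\notin\Gamma$. Its test vector is $z_{j'}$ or $w1_{R(\Gamma)}$, respectively. The test is *violated* if the inner product of this vector with $z_j\bar T$ exceeds $\tau$ in absolute value. Each message has at most $n^{3m+2}$ tests. Each test involves at most $m$ other messages, whose codewords determine its vector.

Suppose that each of the $(2m+1)n$ messages naming $i$ has a violated test, and select one such test for each. Join two of these messages if the selected test of either involves the other. Every subgraph of the resulting graph has average degree at most $2m$, so the graph can be colored with $2m+1$ colors. It therefore has an independent set of size $n$. That is, there are $n$ messages, each with a violated test that involves none of the $n$.

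There are at most $(n^{3m+5})^n$ ways to specify $n$ messages and one such test for each. Fix one specification, and condition on the codewords of all other messages. The test vectors are then fixed, with entries in $[-1,1]$, while the $n$ vectors $z_j\bar T$ are independent and uniform. So the tests are violated independently, each with probability at most $2e^{-\tau^2/(2n)}=2n^{-3m-7}$.

Summing over $T$, $i$ and the specifications, the second property fails with probability at most
$$2^n\,n\,\big(n^{3m+5}\cdot2n^{-3m-7}\big)^n=n\,(4/n^2)^n=o(1).$$
Hence some choice of codewords has both properties. □

### Proof of Lemma 4

**Proof** Choose the vectors $w_a$ independently and uniformly. Fix $\xi$, let $t=(1-\eta)\sqrt{2\lambda\rho}$, and define $\delta$ by $(1/2+\delta)\rho=\lceil(\rho+t)/2\rceil$. As $C\to\infty$ we have, uniformly, $t\to\infty$, $\delta\to0$ and $\delta=(1+o(1))\,t/(2\rho)$.

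We use the estimate $\binom\rho{p\rho}\ge e^{\rho\,\mathcal H(p)}/(\rho+1)$, where $\mathcal H$ is the binary entropy in natural units. Since $\mathcal H(1/2+\delta)=\ln2-(2+o(1))\delta^2$, for large $C$ we obtain
$$\Pr\big(\langle\xi,w_a\rangle\ge t\big)\ge\frac{e^{-(1+o(1))(1-\eta)^2\lambda}}{n+1}\ge\frac{e^{-(1-\eta)\lambda}}{n+1}.$$
The probability that no $w_a$ reaches $t$ is thus at most $\exp(-e^{\eta\lambda}/(n+1))$. Since $\lambda\ge C\ln n$, this is at most $e^{-2n}$ for large $C$. There are at most $3^n$ choices of $\xi$, and $3^ne^{-2n}<1$. □
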